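\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\st}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\Large\textbf{The Slowest Convergence of a Periodic $M_t/M_t/1$ Queue\\ Stabilized by Balking}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the periodic $M_t/M_t/1$ queue with balking above a threshold $k$, state-independent catastrophes and repairs, started with a working server. The mean intensities of arrivals, of arrivals willing to join a long queue, and of service satisfy $\bar\lambda>\bar\mu>\bar\nu>0$, where $\bar\mu$ refers to service. The rate of convergence is known to be at least the mean catastrophe intensity. We find how much can be added to this bound when the three means and a bound $b$ on the joining probability are given. The answer is asymptotically exact when the means grow in proportion to $N$ and $k/N$ has a positive or infinite limit. It is $\log(1/b)$ for fixed $b<1$, it is $\pi^2\bar\mu/\min(\bar\nu,k)^2$ for $b=1$, and an Ornstein--Uhlenbeck eigenvalue interpolates between the two. Thus a gain of order $N$ for constant intensities can fall to order $1/N$ for periodic intensities with the same means.
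\end{abstract}

\section{\textit{Introduction}}

The limiting regime of a periodic queue is usually computed by solving the Kolmogorov system until the initial state is forgotten. To know when to stop, one needs a bound on the rate of convergence, preferably in terms of mean intensities. For the ordinary $M_t/M_t/1$ queue with $\bar\lambda<\bar\mu$, Granovsky and Zeifman \cite[Section 5]{GZ} obtained the rate $(\sqrt{\bar\mu}-\sqrt{\bar\lambda})^2$, which is the spectral gap of the averaged queue.

We study the queue with balking, catastrophes, server failures and repairs. A customer who finds at least $k$ others joins with probability $\beta(t)$. Tarabia \cite{Ta} analysed this model for constant parameters, and Zeifman, Satin, Kovalev and Ammar \cite{ZSKA} treated the nonstationary case by the logarithmic norm method. For a periodic catastrophe intensity $\gamma(t)$ common to all states, their Theorem~1 gives the rate $\bar\gamma$, and their Theorem~3 allows one to look for a better rate by choosing weights. Later bounds concern general chains with catastrophes \cite{Ze} and many-server queues with impatient customers \cite{KSZ}. We know of no earlier result that determines the best rate obtainable from the mean intensities of this model.

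Write the true rate, for a server that is initially working, as $\bar\gamma+\alpha$. Put $\nu=\lambda\beta$ and suppose that
\begin{equation}\label{reg}
0<\bar\nu<\bar\mu<\bar\lambda ,
\end{equation}
so that between catastrophes it is balking that keeps the queue stable. Let the period be one, let the three means be proportional to $N\to\infty$, and let $k/N$ tend to a positive or infinite limit. For constant intensities $\alpha$ is at least of order $N$. For periodic intensities we prove that
\[
\inf_{\beta(t)\le b}\alpha=\log\frac1b+O(e^{-\varepsilon N})\quad\Big(\frac{\bar\nu}{\bar\lambda}\le b<1\text{ fixed}\Big),
\qquad
\inf_{\beta(t)\le1}\alpha\sim\frac{\pi^2\bar\mu}{\min(\bar\nu,k)^2}.
\]
Here $\varepsilon>0$, and the infima are over all intensities with the given means. The first formula includes the case of a constant joining probability. The second quantity is of order $1/N$. Theorem~4 gives a single asymptotic formula that is uniform in $b$.

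The reason for the slowdown is that two nonempty copies of the queue approach each other only when a customer joins one and balks at the other. A periodic load can carry both copies upwards across the threshold just once per period, and can do so at a time when nobody balks. A whole interval of queue lengths then feels no restoring force. The main work is to show that no periodic load does asymptotically worse.

The constant that appears is the one in the sharp spectral gap bound for diffusions with given diameter and curvature; see Payne and Weinberger \cite{PW}, Bakry and Qian \cite{BQ}, and Andrews and Ni \cite{AN}. Our chain has an infinite state space, so its effective diameter and curvature have to be identified. We use the duality of Siegmund \cite{Si} and the classical method of sub- and supersolutions. Liu, Lou, Peng and Zhou \cite{LLPZ} apply the latter to periodic parabolic operators with a fixed drift profile and large advection or small diffusion.

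Section 2 describes the model. Section 3 contains two lower bounds on $\alpha$. Section 4 constructs queues that attain them asymptotically, and Section 5 gives two specific examples.

\section{\textit{Model Description and Basic Notions}}

The queue-length process $X(t)$ has the states $0,1,2,\dots$ and a repair state. Fix an integer $k\ge1$. The transition $n\to n+1$ has intensity
\[
\lambda_n(t)=\lambda(t)\quad(n<k),\qquad \lambda_n(t)=\nu(t)=\lambda(t)\beta(t)\quad(n\ge k),
\]
and the transition $n\to n-1$, $n\ge1$, has intensity $\mu(t)$. From every $n$ a catastrophe leads to the repair state with intensity $\gamma(t)$. Repair leads to $0$ with intensity $\eta(t)$. All these functions are nonnegative, bounded, measurable and $1$-periodic, and $\beta(t)\le b\le1$. A bar denotes the integral over a period. Condition \eqref{reg} is assumed throughout.

Let ${\bf p}^j(t)$ be the vector of state probabilities when $X(0)=j\ge0$, and let $\|\cdot\|$ be the $l_1$-norm. Define $\alpha$ by
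\[
\bar\gamma+\alpha=\inf_{i,j\ge0}\ \liminf_{t\to\infty}\Big(-\frac1t\log\|{\bf p}^i(t)-{\bf p}^j(t)\|\Big).
\]

Let $Y^j$ be the queue without catastrophes, started at $j$. We drive all the $Y^j$ by three independent Poisson streams: \emph{patient} arrivals of intensity $\nu$, who always join; \emph{impatient} arrivals of intensity $\delta=\lambda-\nu$, who join only below $k$; and service points of intensity $\mu$. A jump $k-1\to k$ is an \emph{upcrossing}, and a jump $k\to k-1$ is a \emph{downcrossing}.

We have $Y^{j+1}=Y^j+1$ until the time $\tau_j$ when these processes merge. This happens when a service point finds $Y^j$ at $0$, or when $Y^j$ makes an upcrossing by an impatient arrival. Given the path of $Y^j$ and the service stream, the upcrossings at times $t_1,t_2,\dots$ are patient independently, with probabilities $\beta(t_1),\beta(t_2),\dots$. Put
\begin{gather*}
u^j_n(t)=\PP(Y^{j+1}(t)>n)-\PP(Y^j(t)>n)=\PP(Y^j(t)=n,\ \tau_j>t),\\
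S_j(t)=\PP(\tau_j>t),\qquad G\phi(j)=\E[\phi(Y^j(1));\ \tau_j>1].
\end{gather*}

\st{Lemma 1.} {\it We have $\alpha=\inf_j\liminf_{t\to\infty}(-t^{-1}\log S_j(t))$. Here $t$ may be restricted to integers, and $S_j(t)$ may be replaced by $\sup_nu^j_n(t)$. If $G\phi\ge\rho\phi$ for some $\rho>0$ and some bounded $\phi\ge0$, $\phi\not\equiv0$, then $\alpha\le\log(1/\rho)$.}

\st{Proof.} Neither the time of the first catastrophe nor the evolution after it depends on $j$. Hence $\|{\bf p}^{j+1}(t)-{\bf p}^j(t)\|$ is $\exp(-\int_0^t\gamma)$ times the $l_1$-distance between the laws of $Y^{j+1}(t)$ and $Y^j(t)$. That distance lies between $\sup_nu_n^j(t)$ and $2S_j(t)$. Also
\[
S_j(t)\le(j+1+t^2)\sup_nu^j_n(t)+\PP(\text{more than $t^2$ arrivals in }[0,t]),
\]
and the last term decays faster than any exponential. The triangle inequality and the monotonicity of $S_j$ give the first two claims. The last follows from $S_j(t)\sup\phi\ge G^t\phi(j)\ge\rho^t\phi(j)$ for integer $t$. \qed

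The forward Kolmogorov system gives, with $u_{-1}=0$,
\begin{equation}\label{u}
u_n'=\lambda_n(t)(u_{n-1}-u_n)+\mu(t)(u_{n+1}-u_n),\qquad n\ge0 .
\end{equation}
Take weights $d_n$ with $\inf_{n\ge0}d_n>0$ and bounded ratios of neighbouring terms, and put $d_{-1}=0$. Differentiating $\sum d_nu_n$ gives the logarithmic norm bound of \cite{GZ}, which also underlies \cite[Theorem 3]{ZSKA}:
\begin{equation}\label{log}
\alpha\ge\int_0^1\inf_{n\ge0}\Big(\lambda_n+\mu-\frac{d_{n+1}}{d_n}\lambda_{n+1}-\frac{d_{n-1}}{d_n}\mu\Big)dt .
\end{equation}
For \emph{constant} intensities choose $d_{n+1}/d_n=\sqrt{\mu/\lambda_{n+1}}$. Since $\lambda_{n+1}\le\lambda_n$, we get
\begin{equation}\label{const}
\alpha\ge\min\{(\sqrt{\mu}-\sqrt{\nu})^2,\ (\sqrt{\lambda}-\sqrt{\mu})^2\}.
\end{equation}

For the asymptotic statements we fix $0<a<m<l$ and $\kappa\in(0,\infty]$, let $N\to\infty$ along any sequence, and assume
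\begin{equation}\label{scale}
\bar\nu=Na,\qquad\bar\mu=Nm,\qquad\bar\lambda=Nl,\qquad k/N\to\kappa .
\end{equation}
We write $w=\min(a,\kappa)$. The shape of the intensities and the bound $b\in[a/l,1]$ may depend on $N$ arbitrarily. The value $b=a/l$ corresponds to a constant joining probability.

For $c\ge0$ and $h>0$ let $\Lambda(c,h)$ be the least Dirichlet eigenvalue of
\begin{equation}\label{osc}
-m\frac{d^2}{dx^2}+\frac c2+\frac{c^2x^2}{4m}\qquad\text{on }(-h/2,h/2).
\end{equation}
It equals the spectral gap of the Ornstein--Uhlenbeck operator $mf''-cxf'$ with reflection at $\pm h/2$; see \cite{AN}. The function $\Lambda$ is continuous. By scaling $\Lambda(c,h)=c\Lambda(1,h\sqrt c)$ for $c>0$, and for $c=1$ the operator \eqref{osc} on the whole line has least eigenvalue $1$. Thus
\begin{equation}\label{ends}
\Lambda(0,h)=\pi^2m/h^2,\qquad \Lambda(c,h)/c\to1\quad(c\to\infty).
\end{equation}

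\section{\textit{Bounds on the rate of convergence}}

{\bf First approach: counting upcrossings.} Each upcrossing merges two neighbouring copies with probability at least $1-b$. We show that, when the means are large, almost one upcrossing per period is unavoidable. Put
\[
q_1=\exp\big(-\tfrac14(\sqrt{\bar\mu}-\sqrt{\bar\nu})^2\big),\qquad
q_2=\exp\big(-\tfrac14(\sqrt{\bar\lambda}-\sqrt{\bar\mu})^2\big).
\]

\st{Theorem 1.} {\it Let \eqref{reg} hold and $\beta(t)\le b$. Then, for every threshold $k$,
\begin{equation}\label{t1}
1-e^{-\alpha}\ge(1-b)(1-q_1)(1-q_2).
\end{equation}
In particular, $\alpha\ge\big(1-(q_1+q_2)/b\big)\log(1/b)$.}

\st{Proof.} We may assume $b<1$. Let $\tilde Y$ be the process on $\mathbb Z$ that starts at $j$ and obeys the same rules as $Y^j$, except that every service point lowers it. It coincides with $Y^j$ before $\tau_j$. If $U(t)$ is its number of upcrossings by time $t$, then $S_j(t)\le\E\, b^{U(t)}$.

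We first split the period in two. Put $\Delta_1=\bar\mu-\bar\nu$, $\Delta_2=\bar\lambda-\bar\mu$ and, for real $t$,
\[
F_1(t)=\max_{s\le t}\int_0^s(\mu-\nu),\qquad F_2(t)=\max_{s\le t}\int_0^s(\lambda-\mu).
\]
These functions are continuous and nondecreasing, and $F_i(t+1)=F_i(t)+\Delta_i$. Cut the circle $\mathbb R/\mathbb Z$ into two arcs on each of which $F_1$ gains $\Delta_1/2$. On one of them $F_2$ gains at least $\Delta_2/2$. So there are $s_0<t_0<s_0+1$ with
\begin{equation}\label{split}
F_1(t_0)-F_1(s_0)=\Delta_1/2,\qquad F_2(s_0+1)-F_2(t_0)\ge\Delta_2/2 .
\end{equation}

Let $\sigma_n$ be the time of the $n$th upcrossing and $\sigma_n'$ that of the next downcrossing. Put $I_n=\lceil\sigma_n-s_0\rceil$ and $I_n'=\lceil\sigma_n'-t_0\rceil$. Condition on the past at $\sigma_n$ and fix an integer $i\ge0$. Let $\theta>\sigma_n$ be the first time with $\int_{\sigma_n}^\theta(\mu-\nu)=(i+\frac12)\Delta_1$. Periodicity gives $\theta\le\sigma_n+i+1$, and \eqref{split} gives $\theta\le t_0+I_n+i$.

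If $I_n'>I_n+i$, then $(\sigma_n,\theta]$ contains no downcrossing, so it contains at least as many patient arrivals as service points. These counts are independent Poisson variables with means $x\le(i+1)\bar\nu$ and $y\le(i+1)\bar\mu$, where $y-x=(i+\frac12)\Delta_1$. By Chernoff's bound the conditional probability of $I_n'-I_n>i$ is at most
\[
e^{-(\sqrt y-\sqrt x)^2}\le\exp\Big(-\frac{(i+1/2)^2}{i+1}(\sqrt{\bar\mu}-\sqrt{\bar\nu})^2\Big)\le q_1^{\,i+1}.
\]
The same argument with $F_2$ shows that, given the past at $\sigma_n'$, the probability of $I_{n+1}-I_n'-1>i$ is at most $q_2^{\,i+1}$.

Put $Q=(1-q_1)(1-q_2)$ and $\rho=1-(1-b)Q$, and take $1<z<1/\rho$. Note that $\rho\ge\max(q_1,q_2)$. Comparison with geometric variables gives
\[
\E z^{I_{n+1}}\le M\,\E z^{I_n},\qquad M=\frac{zQ}{(1-q_1z)(1-q_2z)} .
\]
Here $bM<1$, because $(1-q_1z)(1-q_2z)\ge1-(1-Q)z>bQz$. By Chernoff's bound, the probability of no crossing in the first $n$ periods is $O(\max(q_1,q_2)^{4n})$. Together with the estimate for the step after a downcrossing, this gives $\E z^{I_1}<\infty$. Therefore
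\[
S_j(t)\le\sum_{n\ge0}b^n\,\PP(\sigma_{n+1}>t)\le z^{s_0-t}\,\E z^{I_1}\sum_{n\ge0}(bM)^n=O(z^{-t}).
\]
Letting $z\uparrow1/\rho$ proves \eqref{t1}. The last claim follows from $\rho\le b+(1-b)(q_1+q_2)$ and $1-b\le\log(1/b)$. \qed

\noindent{\bf Second approach: the dual process over one period.} Theorem 1 says nothing for $b=1$. The next result covers the range $1-b=O(1/N)$.

\st{Theorem 2.} {\it For any sequence of queues satisfying \eqref{scale}, with $\beta(t)\le b$ and $N\log(1/b)\to c<\infty$, we have $\liminf N\alpha\ge\Lambda(c,w)$.}

\medskip
The proof occupies the rest of this section. We may pass to subsequences freely. We reverse time, so that $\lambda(s),\nu(s),\delta(s),\mu(s)$ now denote the original values at $1-s$.

For $n\in\mathbb Z$ let $Z^n(s)$, $0\le s\le1$, start at $n$ and move as follows. A service point raises it by one if it is nonnegative. A patient point lowers it by one. An impatient point lowers it by one if it is below $k$. All the $Z^n$ use the same three streams. With $u_n=0$ for $n<0$, system \eqref{u} is the backward equation of this process; this is Siegmund's duality \cite{Si}. Hence $u^j(t+1)=Tu^j(t)$ for integer $t$, where $T\psi(n)=\E\psi(Z^n(1))$. If $\psi$ is positive and bounded and $T\psi\le\rho\psi$, then $u^j(t)\le\rho^t\psi/\psi(j)$, so $\alpha\ge1-\rho$ by Lemma~1. In other words,
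\begin{equation}\label{super}
N\alpha\ge-\sup_nH(n),\qquad H(n)=N\Big(\frac{T\psi(n)}{\psi(n)}-1\Big).
\end{equation}

For $n<n'$ the gap $Z^{n'}-Z^n$ never decreases. So the displacement $D(n)=Z^n(1)-n$ is nondecreasing in $n$, path by path. Its mean $v(n)=\E D(n)$ satisfies
\begin{equation}\label{gap}
v(n')-v(n)=\int_0^1\Big(\delta(s)\PP\big(Z^n(s)<k\le Z^{n'}(s)\big)+\mu(s)\PP\big(Z^n(s)<0\le Z^{n'}(s)\big)\Big)ds .
\end{equation}

Let $\Pi$ be the total number of points and $R=2(l+m)$. Then $|D(n)|\le\Pi$, and $\E[e^{K\Pi/N};\Pi>RN]$ is exponentially small in $N$ for each fixed $K$. On $\{\Pi\le RN\}$ we have
\begin{equation}\label{far}
\begin{aligned}
D(n)&=\#\text{service points}-\#\text{patient points}&&\text{if }n>k+RN,\\
D(n)&\le\#\text{service points}-\#\text{arrival points}&&\text{if }n<k-RN.
\end{aligned}
\end{equation}
The right sides have means $N(m-a)>0$ and $N(m-l)<0$.

Put $n_x=k+\lfloor Nx\rfloor$. By Helly's theorem we may assume that $v(n_x)\to V(x)\in[-\infty,\infty]$ for every real $x$, with $V$ nondecreasing. By \eqref{far} there are $x_-\le x_+$ in $[-R,R]$ such that $V=-\infty$ to the left of $x_-$, $V=+\infty$ to the right of $x_+$, and $V$ is finite on $(x_-,x_+)$. The next lemma finds the diffusion coefficient on this interval, bounds its length, and bounds the slope of $V$.

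\st{Lemma 2.} {\it Let $x_-<x<y<x_+$. Then

{\rm(i)} $\E D(n)^2=2mN+o(N)$ and $\E D(n)^4=O(N^2)$, uniformly for $n_x\le n\le n_y$;

{\rm(ii)} $y-x\le w$;

{\rm(iii)} $V(y)-V(x)\ge c(y-x)$.}

\st{Proof.} Choose $x'\in(x_-,x)$ and $y'\in(y,x_+)$. Write $Z_x$ for $Z^{n_x}$.

{\it Step 1: separation.} Run $Z_{x'}$ and $Z_x$ with independent streams, and let $\Delta=Z_x-Z_{x'}$. Until it hits $0$, the process $\Delta$ makes unit jumps, and its downward intensity is at most its upward intensity and at most $\lambda+\mu$. So for $\theta>0$ the process $\exp\big(-\theta\Delta(s)-2(\cosh\theta-1)\int_0^s(\lambda+\mu)\big)$, stopped at that time, is a supermartingale. Taking $\theta$ small shows that $\Delta$ hits $0$ with exponentially small probability. The same holds for the pair $y,y'$. Thus there is an exponentially small $\epsilon_N$ such that, for all $s$ and all integers $i$,
\begin{equation}\label{sep}
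\PP(Z_{x'}(s)\ge i)\,\PP(Z_x(s)<i)\le\epsilon_N^2,\qquad
\PP(Z_y(s)\ge i)\,\PP(Z_{y'}(s)<i)\le\epsilon_N^2 .
\end{equation}

{\it Step 2: comparison with a free walk.} Return to common streams. For $i\in\{0,k\}$ put
\[
A_i=\{s:\PP(Z_x(s)<i)\le\epsilon_N\},\qquad B_i=\{s:\PP(Z_y(s)\ge i)\le\epsilon_N\}.
\]
These sets are disjoint for large $N$. Let $C_i$ be the rest of $[0,1]$. On $C_i$, \eqref{sep} gives $\PP(Z_{x'}(s)<i\le Z_{y'}(s))\ge1-2\epsilon_N$. Since $v(n_{y'})-v(n_{x'})$ is bounded, \eqref{gap} yields
\begin{equation}\label{C}
\int_{C_k}\delta+\int_{C_0}\mu=O(1).
\end{equation}

Let $W$ start at $0$, go up at the service points in $A_0$, and go down at all patient points and at the impatient points in $B_k$. Let $n_x\le n\le n_y$. Outside an event of probability at most $N(l+m)\epsilon_N$, the jumps of $Z^n$ and $W$ differ only at service points in $C_0$ and impatient points in $C_k$. By \eqref{C} the number of such points is Poisson with bounded mean. Hence, uniformly in $n$,
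\begin{equation}\label{free}
\E\sup_s|Z^n(s)-n-W(s)|^4=O(1).
\end{equation}
In particular $\E W(1)=v(n_x)+O(1)=O(1)$. Put $g(s)=(\E W(s)-s\,\E W(1))/N$, a continuous function on the circle $\mathbb R/\mathbb Z$. The variance of $W(s)$ is $O(N)$, so, uniformly in $s$,
\begin{equation}\label{lln}
\frac{Z_x(s)-k}N-x-g(s)\to0,\qquad \frac{Z_y(s)-k}N-y-g(s)\to0\qquad\text{in }L^2 .
\end{equation}

{\it Step 3: the variance.} For $n<0$ we have $v(n)=-Nl$. So $n_{x'}\ge0$ for large $N$, and $n_x\ge(x-x')N-1$. By \eqref{lln}, $\PP(Z_x(1)\ge0)\to1$. The process cannot leave the negative half-line, so $\PP(\min_sZ_x(s)\ge0)\to1$. It follows that $B_0$ is empty for large $N$ and that
\begin{equation}\label{floor}
k/N+x+g(s)\ge-o(1)\quad\text{uniformly in }s.
\end{equation}
By \eqref{C}, the number of upward jumps of $W$ has mean $Nm+O(1)$. So does the number of downward jumps, because $\E W(1)=O(1)$. These numbers are independent Poisson variables, and \eqref{free} gives (i). We also obtain
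\[
\int_{B_k}\delta=N(m-a)+O(1),\qquad\int_{A_k}\delta=N(l-m)+O(1).
\]
So $A_k$ and $B_k$ are both nonempty.

{\it Step 4: passage through the threshold.} Fix $0<\varepsilon<(y-x)/2$. By \eqref{lln}, for large $N$ we have $g>-x-\varepsilon$ on $A_k$ and $g<-y+\varepsilon$ on $B_k$. At a point of $B_k$, \eqref{floor} gives $y-x\le\kappa+\varepsilon$.

Move forward round the circle from a point of $A_k$ to a point of $B_k$. On the way there is an arc $I$ along which $g$ passes from $-x-\varepsilon$ to $-y+\varepsilon$ and stays between these values. This arc misses $B_k$, so on it $W$ goes down only at patient points. Therefore
\[
Na\ge\int_I\nu\ge N(y-x-2\varepsilon)-O(1).
\]
Letting $\varepsilon\to0$ proves (ii). By \eqref{lln}, $\PP(Z_x(s)<k\le Z_y(s))\to1$ uniformly on $I$. Moreover $\delta\ge(1/b-1)\nu$ and $N(1/b-1)\to c$. So \eqref{gap} gives $V(y)-V(x)\ge c(y-x-2\varepsilon)$, which proves (iii). \qed

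Call a smooth positive function $\Psi$ on $\mathbb R$ \emph{admissible with peak $x_0$} if $\Psi'>0$ to the left of $x_0$, $\Psi'<0$ to the right of $x_0$, and $\Psi$ is a multiple of $e^{-|x|}$ near each of $\pm\infty$. For such a function there is a $K$ with $|\Psi^{(i)}|\le K\Psi$ for $i=1,2,3$, and so $\Psi(y+z)\le e^{K|z|}\Psi(y)$.

\st{Lemma 3.} {\it Let $x_-<x_+$ and $0<\Lambda'<\Lambda(c,w)$. There is an admissible $\Psi$ with peak in $(x_-,x_+)$ such that}
\begin{equation}\label{ode}
m\Psi''+V\Psi'\le-\Lambda'\Psi\quad\text{on }(x_-,x_+).
\end{equation}

\st{Proof.} By Lemma 2(ii) there is an open interval $J\supset[x_-,x_+]$ with $\Lambda(c,|J|)>\Lambda'$. For real $\omega$ let $\Psi_\omega>0$ be the principal Dirichlet eigenfunction on $J$ of
\[
m\Psi_\omega''+(cx+\omega)\Psi_\omega'=-\Lambda_\omega\Psi_\omega .
\]
Removing the first-order term shows that $\Lambda_\omega$ is the least Dirichlet eigenvalue on $J$ of $-m\,d^2/dx^2+c/2+(cx+\omega)^2/(4m)$. Hence $\Lambda_\omega\to\infty$ as $|\omega|\to\infty$. Also $\Lambda_\omega\ge\Lambda(c,|J|)$. This is clear for $c=0$. For $c>0$ it holds because symmetric decreasing rearrangement about $-\omega/c$ does not increase the Rayleigh quotient.

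We have $\Psi_\omega''<0$ at every critical point in $J$. So there is exactly one such point $z(\omega)$, and it depends continuously on $\omega$. For large positive $\omega$ we have $m\Psi_\omega''+\Lambda_\omega\Psi_\omega\le0$ to the left of $z(\omega)$. By Sturm's comparison theorem $z(\omega)$ is then within $\pi\sqrt{m/\Lambda_\omega}$ of the left end of $J$. Thus $z(\omega)<x_-$ for large positive $\omega$, and likewise $z(\omega)>x_+$ for large negative $\omega$.

By Lemma 2(iii), $\tilde V(x)=V(x)-cx$ is nondecreasing on $\mathbb R$. The sets
\[
\{\omega:\ \omega>\tilde V(z(\omega)+)\},\qquad\{\omega:\ \omega<\tilde V(z(\omega)-)\}
\]
are open, disjoint and nonempty, so some $\omega$ lies in neither. For this $\omega$ we have $z(\omega)\in[x_-,x_+]$ and $(\tilde V-\omega)\Psi_\omega'\le0$ on $(x_-,x_+)$. Hence $\Psi=\Psi_\omega$ satisfies \eqref{ode}, even with $\Lambda_\omega$ in place of $\Lambda'$.

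If $z(\omega)=x_+$, take instead $\Psi(x)=\Psi_\omega(x+\varepsilon)$. Then
\[
m\Psi''+V\Psi'=-\Lambda_\omega\Psi+(\tilde V-\omega-c\varepsilon)\Psi' .
\]
The last term is nonpositive on $(x_-,x_+-\varepsilon]$. On $(x_+-\varepsilon,x_+)$ it is $O(\varepsilon)\Psi$, because there $\tilde V$ is bounded and $\Psi'=O(\varepsilon)$. So \eqref{ode} holds for small $\varepsilon>0$, and the peak is interior. The case $z(\omega)=x_-$ is symmetric. Finally, change $\Psi$ outside a neighbourhood of $[x_-,x_+]$ to make it admissible. \qed

\noindent{\bf Proof of Theorem 2.} {\it Case 1: $x_-<x_+$.} Take $\Psi$ from Lemma 3, with peak $x_0$, and put $\psi(n)=\Psi((n-k)/N)$. By \eqref{super} it suffices to show that $\limsup H(n)\le-\Lambda'$ along every sequence $n=n(N)$ for which $y_N=(n-k)/N$ has a limit $y\in[-\infty,\infty]$.

Suppose that $(n'-k)/N$ stays in a compact subset of $(x_-,x_+)$. Taylor's formula and Lemma 2(i) give, uniformly in $z\in\mathbb R$,
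\begin{equation}\label{taylor}
N\big(\E\Psi(z+D(n')/N)-\Psi(z)\big)=v(n')\Psi'(z)+m\Psi''(z)+o(1)\Psi(z).
\end{equation}
If $x_-<y<x_+$, take $n'=n$ and $z=y_N$. All limit points of $v(n)$ lie in $[V(y-),V(y+)]$, and by continuity \eqref{ode} holds with either one-sided limit of $V$. The claim follows.

Let $y\ge x_+$. Fix $x\in(x_0,x_+)$ and put $\xi=D(n_x)$. For large $N$ we have $D(n)\ge\xi$. By Lemma 2(i), the event $\{|\xi|\le(x_+-x)N/2,\ \Pi\le RN\}$ has probability $1-O(N^{-2})$. On it the segment from $y_N+\xi/N$ to $y_N+D(n)/N$ lies in $[x,\infty)$ and within distance $R$ of $y_N$. There $\Psi'\le-c_1\Psi(y_N)$, with $c_1>0$ independent of $N$. So on this event
\[
\Psi(y_N+D(n)/N)\le\Psi(y_N+\xi/N)-c_1\Psi(y_N)\,(D(n)-\xi)/N .
\]
The complement contributes $O(N^{-2})\Psi(y_N)$ to the expectation of each term. By \eqref{taylor},
\[
H(n)\le\frac{V(x)\Psi'(y_N)+m\Psi''(y_N)}{\Psi(y_N)}-c_1\big(v(n)-v(n_x)\big)+o(1).
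\]
If $y>x_+$, then $v(n)\to\infty$ and $H(n)\to-\infty$. If $y=x_+$, drop the nonpositive term containing $c_1$, let $N\to\infty$, then let $x\uparrow x_+$ and use \eqref{ode}. The case $y\le x_-$ is symmetric. Since $\Lambda'<\Lambda(c,w)$ was arbitrary, Case 1 is complete.

{\it Case 2: $x_-=x_+$.} We show that $N\alpha\to\infty$. First, there is $c_2>0$, depending only on $a$, such that for large $N$
\begin{equation}\label{anti}
\PP(|D(n)|\ge c_2\sqrt N)\ge1/2\qquad\text{for all }n.
\end{equation}
Indeed, represent the patient points as the first $\Pi'$ terms of an i.i.d.\ sequence, where $\Pi'$ is Poisson with mean $Na$. Condition on this sequence and on the other streams. Gaps never decrease, so an extra patient point lowers $D(n)$ by at least one. Hence no atom of $D(n)$ exceeds the largest atom of $\Pi'$, which is $O((aN)^{-1/2})$. This gives \eqref{anti}.

Let $n^*$ be the least $n$ with $v(n)\ge0$. Then $(n^*-k)/N\to x_+$. Given $M>0$, choose an admissible $\Psi$ with peak $0$ that is concave on $[-5R,5R]$ and has $\Psi(0)=1$, $\Psi''(0)=-M$. Put $\psi(n)=\Psi((n-n^*)/N)$, and consider a sequence with $y_N=(n-n^*)/N\to y\in[-\infty,\infty]$.

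If $|y|>3R$, then \eqref{far} and the law of large numbers give $\limsup T\psi(n)/\psi(n)<1$, so $H(n)\to-\infty$. If $0<|y|\le3R$, concavity gives $H(n)\le v(n)\Psi'(y_N)/\Psi(y_N)+o(1)\to-\infty$. If $y=0$, choose $\varepsilon>0$ with $\Psi''\le-M/2$ on $[-2\varepsilon,2\varepsilon]$. For large $N$ and $|z|\le R$,
\[
\Psi(y_N+z)\le\Psi(y_N)+\Psi'(y_N)z-\tfrac M4\min(z^2,\varepsilon^2).
\]
By the choice of $n^*$ we have $\Psi'(y_N)v(n)\le0$, so \eqref{anti} gives $\limsup H(n)\le-Mc_2^2/8$. By \eqref{super}, $\liminf N\alpha\ge Mc_2^2/8$ for every $M$. \qed

\section{\textit{Sharpness of the bounds}}

We return to the original direction of time. Assume \eqref{scale}, let $b\in[a/l,1]$, and choose $h$ with
\begin{equation}\label{h}
0<h\le w,\qquad(1-b)h<2\min(m-a,\,l-m).
\end{equation}
Put $l'=l-h$, $a'=a-bh$ and $m'=m-(1+b)h/2$. Then $0\le a'<m'<l'$ and $a'\le bl'$. Define $\theta\in(0,1)$ by $\theta a'+(1-\theta)l'=m'$. Let the intensities be constant on each quarter of the period, with the following values:
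\begin{equation}\label{table}
\begin{array}{c|cccc}
&\text{I}&\text{II}&\text{III}&\text{IV}\\\hline
\lambda/(4N)&h&\theta l'&0&(1-\theta)l'\\
\nu/(4N)&bh&\theta a'&0&(1-\theta)a'\\
\mu/(4N)&0&\theta a'&(1+b)h/2&(1-\theta)l'
\end{array}
\end{equation}
The means are as in \eqref{scale}, and $\beta\le b$. From a suitable initial state, the queue rises through the threshold in quarter I, has no drift above it in II, falls through it in III, and has no drift below it in IV.

\st{Theorem 3.} {\it Assume \eqref{scale} and consider the queue \eqref{table}.

{\rm(a)} If $b<1$ is fixed and $h=\min(w,m-a,l-m)$, then $\alpha\le\log(1/b)+O(e^{-\varepsilon N})$ for some $\varepsilon>0$.

{\rm(b)} If $N\log(1/b)\to\infty$ and $h$ is as in {\rm(a)}, then $\alpha\le\log(1/b)+O(1/N)$.

{\rm(c)} If $N\log(1/b)\to c<\infty$ and $h=w$, then $\limsup N\alpha\le\Lambda(c,w)$.}

\st{Proof.} In each case \eqref{h} holds for large $N$. Fix $0<h'<h$ and put $x(j)=(j-k)/N+h/2$. Start from a state $j$ with $x=x(j)\in[-h'/2,h'/2]$. Until the three cases are separated, all estimates are uniform in $x$ and $b$.

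Let $A$ be the number of arrivals in quarter I. Let $B$ be the number of patient ones among those after the first $k-j$. Given $A$, the variable $B$ is binomial with parameters $(A-k+j)_+$ and $b$. Let $\chi$ be the number of patient arrivals in II, plus the number of all arrivals in IV, minus the number of all service points. It is independent of $B$ and is a difference of independent Poisson variables with means $Nm'$ and $Nm$. Put $x^*=x(k+B+\chi)$. Up to exponentially small errors,
\begin{equation}\label{mom}
\E x^*=bx,\qquad N\,{\rm Var}\,x^*=b^2h+b(1-b)(h/2+x)+m'+m .
\end{equation}
Also $\E(x^*-bx)^4=O(N^{-2})$. The second expression in \eqref{mom} tends to $2m$ as $b\to1$.

The level $k+Nb(h/2+x)$ exceeds $k$ by at least a fixed multiple of $N$. The level $k+N(bx-h/2)$ lies between $0$ and $k$, at least a fixed multiple of $N$ from both, because $h'<h\le\kappa$. Apply exponential maximal inequalities to the Poisson streams. Outside an event of exponentially small probability, $Y^j$ stays near the first level during II and near the second during IV. It then makes exactly one upcrossing, which occurs in I, never visits $0$, and ends at $k+B+\chi$. Given a path with these crossing properties, the event $\tau_j>1$ has probability $b$. So for every fixed bounded $\Phi$, the function $\phi(j)=\Phi(x(j))$ satisfies
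\begin{equation}\label{G}
G\phi(j)=b\,\E\Phi(x^*)+O(e^{-c_3N})
\end{equation}
with some $c_3>0$. We apply Lemma 1 to three nonnegative functions supported in $[-h'/2,h'/2]$. Outside that interval the inequality $G\phi\ge\rho\phi$ is automatic.

(a) Take the indicator of $[-h'/2,h'/2]$. Since $|bx|\le bh'/2$, the probability of $|x^*|>h'/2$ is exponentially small. Hence $G\phi\ge b(1-O(e^{-\varepsilon N}))\phi$.

(b) Take $\Phi(x)=(1-4x^2/h'^2)_+$. By \eqref{mom} there is a constant $K>0$ such that
\[
\E\Phi(x^*)\ge1-4b^2x^2/h'^2-K/N\ge(1-2K/N)\Phi(x)+K/N .
\]
The second inequality uses $b^2\le1-2K/N$, which holds for large $N$. The term $K/N$ absorbs the error in \eqref{G}, and so $G\phi\ge b(1-2K/N)\phi$.

(c) Let $Lf=mf''-cxf'-cf$. The substitution $f=e^{cx^2/(4m)}\tilde f$ turns $-L$ into \eqref{osc}. So the principal Dirichlet eigenfunction $f\ge0$ on $[-h'/2,h'/2]$ satisfies $Lf=-\Lambda_0f$, where $\Lambda_0=\Lambda(c,h')$. Fix $\Lambda'>\Lambda_0$ and put $\Phi=f+\varepsilon f^2$. Then
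\[
(L+\Lambda')\Phi=(\Lambda'-\Lambda_0)f+\varepsilon(c+\Lambda'-2\Lambda_0)f^2+2m\varepsilon f'^2 .
\]
Since $f'\ne0$ at the endpoints, for small $\varepsilon>0$ this is positive on the closed interval. Extend $\Phi$ smoothly to $\mathbb R$ so that it is negative outside the interval and bounded together with three derivatives. For $\phi(j)=\Phi(x(j))_+$, formulas \eqref{mom}, \eqref{G} and Taylor's formula give, for large $N$,
\[
G\phi(j)\ge b\,\E\Phi(x^*)-O(e^{-c_3N})=\Phi(x)+\frac{L\Phi(x)+o(1)}N\ge\Big(1-\frac{\Lambda'}N\Big)\phi(j).
\]
Thus $\limsup N\alpha\le\Lambda'$. Let $\Lambda'\downarrow\Lambda_0$ and then $h'\uparrow w$. \qed

Let $\alpha_N(b)$ be the infimum of $\alpha$ over all $1$-periodic intensities with the means \eqref{scale} and with $\beta(t)\le b$, for the given threshold $k=k(N)$. Then $\bar\gamma+\alpha_N(b)$ is the best rate of convergence that can be guaranteed from these data. The three theorems together give the main result.

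\st{Theorem 4.} {\it Let $0<a<m<l$, $k/N\to\kappa\in(0,\infty]$ and $w=\min(a,\kappa)$. Then, uniformly in $b\in[a/l,1]$,
\[
\alpha_N(b)=\frac{1+o(1)}N\,\Lambda\Big(N\log\frac1b,\ w\Big),\qquad N\to\infty .
\]
In particular $\alpha_N(1)\sim\pi^2\bar\mu/\min(\bar\nu,k)^2$. For fixed $b<1$ there is $\varepsilon>0$ such that $\alpha_N(b)=\log(1/b)+O(e^{-\varepsilon N})$.}

\st{Proof.} It suffices to consider sequences $b=b(N)$ with $N\log(1/b)\to c\in[0,\infty]$. If $c<\infty$, apply Theorem 2 to queues with $\alpha\le\alpha_N(b)+N^{-2}$, and use Theorem 3(c) and the continuity of $\Lambda$. If $c=\infty$, Theorems 1 and 3(b) give $\alpha_N(b)\sim\log(1/b)$, because $q_1$ and $q_2$ are exponentially small and $b\ge a/l$. Now use \eqref{ends}. The last claim follows from Theorems 1 and 3(a). \qed

\noindent{\bf Remark.} Theorem 4 remains true if the intensities are required to be smooth and positive, with $\mu$ constant. Convolve $\lambda,\nu,\mu$ in \eqref{table} with a smooth positive periodic approximate identity. This preserves the means and the inequality $\nu\le b\lambda$. For fixed $N$ it changes $G$ arbitrarily little, and our functions $\phi$ have finite support, so the bounds of Theorem 3 persist. The time change $t\mapsto\bar\mu^{-1}\int_0^t\mu$ then makes $\mu$ constant and leaves $G$ unchanged.

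\section{\textit{Numerical Examples}}

{\bf Example 1.} Let $\beta\equiv0.7$, as in the examples of \cite{ZSKA}. Let $\bar\lambda=3600$, $\bar\mu=3025$ and $k\ge3300$. For constant intensities \eqref{const} gives $\alpha>23$. For arbitrary periodic intensities we have $q_1+q_2<0.0051$, and Theorem 1 gives $\alpha>0.354$.

Now put all arrivals in the first half of the period and all service in the second. With probability at least $1-e^{-12.5}-e^{-11.4}$, a period has at least $3300$ arrivals and at most $3300$ service points. There is at most one upcrossing per period. So the indicator $\phi$ of $\{j\ge k-3300\}$ satisfies $G\phi\ge0.7(1-2\cdot10^{-5})\phi$, and for this queue
\[
0.354<\alpha<0.357 .
\]

No choice of weights in \eqref{log} gives a positive bound here. Put $r=\inf_nd_{n+1}/d_n$. The second half of the period contributes $\bar\mu(1-1/r)$ to the integral. If $r\ge1$, the first half contributes at most $\bar\lambda(1-r)$, as one sees by taking $n=0$. If $r<1$, it contributes at most $\bar\nu(1-r)$, by taking $n=k$. By \eqref{reg} the sum is nonpositive in both cases.

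\st{Example 2.} Let $k=N$. Let $\lambda=4N$ in quarters I, II and IV, let $\mu=4N$ in quarters III and IV, and let $\beta=1$ in quarter I. Let each of these functions vanish at all other times. This is \eqref{table} with $(a,m,l)=(1,2,3)$ and $b=h=w=1$. Theorems 2 and 3(c) give
\[
\alpha\sim\frac{2\pi^2}{N},
\]
and asymptotically no queue with the same means and threshold is slower. The constant intensities $\lambda=3N$, $\mu=2N$, $\beta=1/3$ have the same means $\bar\lambda,\bar\mu,\bar\nu$, and for them \eqref{const} gives $\alpha>0.1N$.

\end{document}
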